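# Round Lower Bounds for the Stochastic Block Model in Massively Parallel Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic block model (SBM) is the standard random model of a graph with communities, and Massively Parallel Computation (MPC) is the standard model for processing a graph that does not fit on one machine. In the SBM, $N=kn$ vertices form $k$ communities, and a pair is joined with probability $p$ inside a community and $q<p$ across communities. Known MPC algorithms slow down as the signal weakens. Li, Peng and Zhu use $O(r)$ rounds when the signal-to-noise ratio is about $n^{1/(r-1)}$.

We show that a slowdown is unavoidable under the one-versus-two cycles conjecture. The bounds hold for all algorithms with memory $N^\delta$ per machine, $\delta<1$, and polynomially many machines.

- At average degree $d$, beating a random guess takes $\Omega\big(\log\frac{\log N}{\log(d+\log N)}\big)$ rounds. With a matching algorithm, exact recovery just above the information-theoretic threshold takes $\Theta(\log\log n)$ rounds, and the right dependence on $r$ is $\Theta(\log r)$.
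- In dense graphs with constant signal-to-noise ratio, beating a random guess takes $\Omega(\log\log n)$ rounds, although the diameter is two.

Both proofs are worst-case to average-case reductions. They hide arbitrary permutations in a graph distributed as an SBM, so that any successful clustering reveals their composition.

## 1 Introduction

Community detection asks for a partition of a graph into groups that are better connected inside than across. Its main theoretical testbed is the stochastic block model; see the survey [Abb18]. In $\mathrm{SBM}(n,p,q,k)$, each of $N=kn$ vertices has a hidden label $\sigma_v\in[k]$. Each pair is an edge independently, with probability $p$ if its labels agree and $q$ otherwise. The labels are either *balanced* (uniform subject to each community having size $n$) or *independent* (i.i.d. uniform). Throughout, $2\le k\le n$ and $0\le q<p\le 3/4$. The average degree and the signal-to-noise ratio are
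$$d=n\big(p+(k-1)q\big),\qquad \lambda=n^2(p-q)^2/d .$$
*Exact recovery* asks for the whole partition. *Weak recovery* asks for correct labels on a fraction $1/k+\Omega(1)$ of the vertices, up to renaming labels.

We work in the sublinear space MPC model, in which machines with $O(N^\delta)$ words of memory communicate in synchronous rounds. For constant $k$, Cohen-Addad, Mallmann-Trenn and Saulpic [CMS22] achieve exact recovery in $O(1)$ rounds when $(p-q)/\sqrt p\ge n^{-1/4+\Omega(1)}$. Li, Peng and Zhu [LPZ23] ask for a round-efficient algorithm near the statistical threshold. They obtain $O(r)$ rounds under the condition
$$\frac{p-q}{\sqrt p}\ \ge\ \Omega\Big(k^{\frac12}\,n^{-\frac12+\frac1{2(r-1)}}\log^7N\Big). \tag{1}$$
Both algorithms need a polynomially strong signal to finish in constantly many rounds. This leaves open *whether constantly many rounds suffice near the threshold, and if not, how many are needed*.

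Existing MPC lower bounds do not answer this. They use specially constructed graphs, and many apply only to component-stable algorithms. An SBM algorithm has to work on one distribution only, and may err on many vertices.

### 1.1 Our Results

Unconditional super-constant lower bounds in this model face a circuit complexity barrier [RVW18]. We therefore use the standard assumption of the area; see [BDE+19, CC22, GKU19].

**Conjecture 1.1 (one versus two cycles).** Fix $\delta<1$ and a polynomial bound on the number of machines. With memory $O(\nu^\delta)$ per machine, distinguishing one $\nu$-cycle from two $(\nu/2)$-cycles with high probability takes $\Omega(\log\nu)$ rounds.

The *advantage* of an algorithm that outputs labels $\tau$ is
$$\mathrm{adv}=\Pr[\tau_u=\tau_v\mid\sigma_u=\sigma_v]-\Pr[\tau_u=\tau_v\mid\sigma_u\ne\sigma_v],$$
where $u,v$ are random distinct vertices. Exact or weak recovery with constant probability gives $\mathrm{adv}=\Omega(1)$; see Section 2. Below, $\delta\in(0,1)$ and a polynomial bound on the number of machines are fixed. Local computation is unrestricted.

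Our first theorem concerns sparse graphs.

**Theorem 1.2.** Assume Conjecture 1.1. There is a constant $\kappa>0$ such that the following holds for all $p,q,k$, with balanced or independent labels. Every MPC algorithm with advantage at least $N^{-\kappa}$ on $\mathrm{SBM}(n,p,q,k)$ uses
$$\Omega\Big(\log\frac{\log N}{\log(d+\log N)}\Big)-O(1)\quad\text{rounds.}$$

For $q=0$ and $p=C\log n/n$, this says that labelling the components of two disjoint random graphs takes $\Omega(\log\log n)$ rounds. So the algorithm of [ASW19] for well-connected components is conditionally optimal even on average.

Theorem 1.2 says nothing at polynomial degree. Our second theorem shows that a weak signal makes the problem hard there too.

**Theorem 1.3.** Assume Conjecture 1.1, and fix $k$ and $\eta>0$. Let the labels be independent, $d\ge N^{\delta+\eta}$ and $\lambda=\Omega(1)$. Every MPC algorithm with advantage at least $N^{-\eta/4}$ uses
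$$\Omega\Big(\log\frac{\log N}{\lambda}\Big)-O(1)\quad\text{rounds.}$$

To show that these bounds are tight, we assemble an algorithm from standard parts.

**Theorem 1.4.** For fixed $k$ there is a constant $C$ with the following property. If $d\ge\log n$ and $\lambda\ge C$, then an MPC algorithm with polynomial total space and $O\big(\log(2+\frac{\log N}{\log\lambda})\big)$ rounds misclassifies a fraction $O(1/\lambda)+o(1)$ of the vertices, with probability $1-o(1)$. It achieves exact recovery in each of these cases:

- $\lambda\ge C\log N$;
- $p=a\frac{\log n}{n}$ and $q=b\frac{\log n}{n}$, for positive constants with $\sqrt a-\sqrt b>1$.

The last inequality is the information-theoretic threshold [ABH16, AS15]. Combining the three theorems gives the following.

**Corollary 1.5.** Assume Conjecture 1.1, fix $k$, and allow a sufficiently large polynomial number of machines.

1. For $p=a\frac{\log n}n$ and $q=b\frac{\log n}n$ with $\sqrt a-\sqrt b>1$ and $b>0$, exact recovery takes $\Theta(\log\log n)$ rounds.
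2. Let $q=p/2$ and $np=n^{1/(r-1)}\log^{15}n$, so that (1) holds. For $r$ between a large constant and $\log n/\log\log n$, exact recovery takes $\Theta(\log r)$ rounds.
3. For independent labels, $d\ge N^{\delta+\eta}$ and $C\le\lambda\le\log^{0.99}N$, weak recovery takes $\Theta(\log\log n)$ rounds.

We prove no super-constant bound for exact recovery at polynomial degree, or for any form of recovery when $N^{\Omega(1)}\le d\le N^\delta$. The lower bounds apply in particular to near-linear total space, but the matching algorithm uses more.

### 1.2 Our Techniques

Conjecture 1.1 implies that composing $\ell$ permutations, each too large for one machine, takes $\Omega(\log\ell)$ rounds. This remains true after $o(\log N)$ rounds of preprocessing that does not see the permutations. We use the preprocessing to sample most of an SBM graph, and then complete it in $O(1)$ rounds according to the permutations.

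In the sparse case, we take many disjoint neighborhoods of depth $\ell$ and join consecutive levels through the permutations. The community of a root then indicates which set of leaves it is attached to. The obstacle is that random neighborhoods have different shapes, so their levels cannot be exchanged. We pad each neighborhood to a complete tree, choosing the extra vertices with probability proportional to the *odds* of an edge. With this choice, the numbers of true children are i.i.d., even given all labels and the rest of the graph. They can therefore be drawn without knowing which tree a vertex belongs to.

Dense graphs have no such neighborhoods. There we show that the output of *every* algorithm with positive advantage correlates with a weighted sum, over paths of length $\ell$, of products of edge noise. This follows by alternating differentiation in a vertex label with Gaussian integration by parts in an edge. We then generate the noise so that multiplying by it carries out one permutation at each step of a path, while its entries remain i.i.d. Gaussian.

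### 1.3 Related Work

Behnezhad et al. [BDE+19] and Coy and Czumaj [CC22] derive worst-case connectivity lower bounds from Conjecture 1.1, and Łącki et al. [LMOS20] do so for random walks. Section 3 uses their idea of repeatedly applying a subroutine for short paths.

Ghaffari, Kuhn and Uitto [GKU19] lift distributed lower bounds to component-stable MPC algorithms; see also [CDP21]. The idea of laying the distance levels of a neighborhood along a hidden path is theirs. Section 4 needs no stability assumption, and it preserves the input distribution.

Limits on community recovery by local algorithms appear in [KMS16]. Logarithmic or nearly logarithmic adaptivity bounds for spiked matrices are known for matrix–vector queries [SER18] and linear measurements [KW23]. They do not apply to MPC, where matrices can be squared. Average-case reductions to community detection usually start from another average-case assumption, such as planted clique [BB20]. The label interpolation in Section 5 is a form of the zero-bias transformation [GR97].

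## 2 Preliminaries

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We call $\sigma$ *typical* if every community has size $n(1\pm n^{-1/3})$. Since $n\ge\sqrt N$, this holds with probability $1-N^{-\omega(1)}$.

**Advantage.** Fix a typical $\sigma$ and an output $\tau$. Let $r_a$ be the distribution of $\tau$ on community $a$, and let $\bar r$ be the average of the $r_a$. This outcome contributes
$$\frac1{k-1}\sum_a\|r_a-\bar r\|^2\pm O(n^{-1/3})$$
to the advantage. The main term is nonnegative. It equals $1$ for exact recovery and is $\Omega(1)$ for weak recovery.

**The MPC model.** Edges are initially placed on machines arbitrarily. In each round, a machine sends and receives $O(N^\delta)$ words. Sorting, copying and summing by key take $O(1)$ rounds [GSZ11]. With polynomial total space, so does matrix multiplication. We keep real numbers to $O(\log N)$ bits, which changes the expectations below by an arbitrarily small inverse polynomial.

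We always run an SBM algorithm after renaming the vertices uniformly at random and sorting the edges. This costs $O(1)$ rounds and makes the algorithm *equivariant*: an isomorphism between two inputs carries the law of one output to the law of the other.

**Standard facts.** A Poisson variable, or a sum of independent Bernoulli variables, with mean $\mu$ exceeds $x\ge6\mu$ with probability at most $2^{-x}$. An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$.

For a standard Gaussian vector $B$, the Hermite polynomials $\mathrm{He}_\alpha(B)$ are orthogonal with squared norm $\alpha!$. For bounded $f$,
$$\partial_M^\alpha\,\mathbb E f(M+B)=\mathbb E\big[f(M+B)\,\mathrm{He}_\alpha(B)\big]. \tag{2}$$

## 3 Composing Permutations in the MPC Model

For permutations $\pi_1,\dots,\pi_\ell$ of $[m]$, write $\pi=\pi_\ell\circ\dots\circ\pi_1$.

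**Definition 3.1.** An *$R$-round $(m,\ell)$-tester* is an MPC procedure with two stages. The preprocessing stage takes $O(\sqrt{\log N})$ rounds and does not see the permutations. The online stage reads them, takes $R$ rounds, and outputs a number $S$ with $\mathbb ES^2\le N^{O(1)}$. The value of $\mathbb ES$ on every input with $\pi(1)=1$ must exceed its value on every input with $\pi(1)\ne1$ by at least $N^{-O(1)}$.

**Lemma 3.2.** Assume Conjecture 1.1. Let $N^{\delta+\Omega(1)}\le m\le N$ with $4\mid m$, and let $2\le\ell\le\log N$. Every $R$-round $(m,\ell)$-tester has $R+1=\Omega(\log\ell)$.

*Proof.* To test whether $\pi(a)=b$, compose $\pi_1$ and $\pi_\ell$ with suitable transpositions. Run polynomially many independent testers in parallel for every pair $(a,b)$. For each $a$, choose the $b$ with the largest average output. By Chebyshev's inequality, this computes $\pi$ in $R+O(1)$ online rounds, with any desired inverse polynomial error.

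Now take a cycle instance on $\nu=m/2$ vertices. On its $m$ directed edges, define the permutation $g(u,v)=(v,w)$, where $w$ is the other neighbor of $v$. Then $g^{\nu/2}$ is the identity exactly when there are two cycles.

Write $\nu/2$ in base $\ell$. Each power $g^{\ell^{i+1}}$ takes one composition call given $g^{\ell^i}$. Multiplying in each digit takes one more call, padded with identities. Preprocess all calls in parallel at the start. The total number of rounds is
$$O\big(\sqrt{\log N}+(R+1)\log\nu/\log\ell\big).$$
The memory per machine is $\nu^{1-\Omega(1)}$, so the conjecture gives the claim. ∎

## 4 The Lower Bound Based on Padded Neighborhoods

In this section we prove Theorem 1.2. Set
$$\zeta=\frac{1-\delta}2,\qquad \kappa=\frac\zeta{20},\qquad m=4\lceil N^{1-\zeta}\rceil,\qquad \Delta=\lceil30(d+\log N)\rceil,$$
$$\ell=\Big\lfloor\min\Big\{\frac{\kappa\log N}{\log(\Delta+1)},\ \sqrt{\log N}\Big\}\Big\rfloor .$$
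We may assume $\ell\ge2$. Let $T$ be the complete ordered $\Delta$-ary tree of depth $\ell$, and let $I$ be its set of non-leaf nodes. Then $|T|\le(\Delta+1)^\ell\le N^\kappa$.

### 4.1 A Sequential Exploration with Padding

Fix a typical $\sigma$. Let $p_{vw}\in\{p,q\}$ be the edge probability, with $p_{vv}=p$, and put
$$o_{vw}=\frac{p_{vw}}{1-p_{vw}},\qquad d_*=\max_v\sum_wo_{vw}.$$
Then $d_*\le5d$ and $o_{vw}/d_*\le1/n$. Every row sum $\sum_wo_{vw}$ is at least $(1-2n^{-1/3})d_*$.

The following procedure builds a map $\iota:T\to V$.

> **Explore**$(G,\sigma,\rho)$. Map the root of $T$ to $\rho$. Process the nodes $t\in I$ level by level, writing $v=\iota(t)$.
> 1. List the neighbors of $v$ other than the image of the parent of $t$. Let $x_t$ be their number. If $x_t>\Delta$, abort.
> 2. Assign these neighbors to the first $x_t$ children of $t$ in uniformly random order. Call these children *true*.
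> 3. Independently for each remaining child, assign the vertex $w$ with probability $o_{vw}/d_*$. With the leftover probability, abort.

We run $2m+2$ explorations on the same graph, with independent coins. The root $\rho_0$ is uniform, and $\rho_1$ is a uniform other vertex in the community of $\rho_0$. The remaining $2m$ roots are independent and uniform.

An exploration is *good* if it does not abort, its map is injective, and its image is disjoint from the images of all other explorations, including aborted ones. Its *tree pairs* are the images of the edges of $T$.

Suppose an exploration finishes with an injective map. Then the only edges of $G$ meeting $\iota(I)$ are the tree pairs that lead to true children. So, given $\sigma$ and the root, the probability of a particular injective $\iota$ and counts $(x_t)$, over both the graph and the coins, is
$$\prod_{t\in I}\frac{d_*^{\,x_t}}{x_t!}\ \cdot\prod_{\text{tree pairs }e}\frac{o_e}{d_*}\ \cdot\prod_{e\text{ meeting }\iota(I)}(1-p_e). \tag{3}$$
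Indeed, after the last product is factored out, a true child contributes $o_e$, a padding child contributes $o_e/d_*$, and the ordering at $t$ contributes $1/x_t!$. Only the first product depends on the counts.

**Lemma 4.1.** Each exploration is good with probability $1-O(N^{-5\kappa})$.

*Proof.* Since $1-p_e=1/(1+o_e)\ge e^{-o_e}$, the last product in (3) is at least $e^{-d_*|I|}$. Sum (3) over the counts, and then over injective maps one node at a time. The exploration finishes with an injective map with probability at least
$$\Pr[\mathrm{Poi}(d_*)\le\Delta]^{|I|}\,\big(1-2n^{-1/3}-|T|/n\big)^{|T|}=1-O(N^{\kappa-1/6}).$$

It remains to bound intersections. With probability $1-N^{-2}$, the maximum degree of $G$ is at most $\Delta$. Fix such a graph. Given $\iota(t)=v$, a specified child of $t$ is mapped to $w$ with probability at most $\mathbf 1[vw\in G]+o_{vw}/d_*$. The sum of this bound over $v$ is at most $\Delta+1$.

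By induction on depth, an exploration with a uniform root therefore satisfies
$$\Pr[\iota(t)=w]\le(\Delta+1)^\ell/N.$$
Two independent explorations thus meet with probability at most $N^{3\kappa-1}$. For explorations $0$ and $1$, conditioning on the former gives the bound $2N^{3\kappa}/n$.

A union bound over the other explorations gives $O(N^{3\kappa-\zeta}+N^{3\kappa-1/2})$. Since $\kappa=\zeta/20\le1/40$, all error terms are $O(N^{-5\kappa})$. ∎

**Lemma 4.2.** Condition on $\sigma$, on all exploration maps and aborts, and on the status of every pair other than the tree pairs of good explorations. Then the counts $x_t$ of the good explorations are i.i.d. Their law $\mathcal P$ is $\mathrm{Poi}(d_*)$ conditioned to be at most $\Delta$.

*Proof.* The conditioning determines which explorations are good. The graphs consistent with it correspond bijectively to choices of counts in $\{0,\dots,\Delta\}$ for those explorations.

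Changing the counts of a good exploration changes only pairs with both ends in its image. No other exploration visits these vertices, so the probability of every other exploration's outcome given the graph is unchanged. By the calculation in (3), the joint probability depends on the counts only through $\prod d_*^{x_t}/x_t!$. ∎

### 4.2 Implementation in the MPC Model

Let $\mathcal A$ be an equivariant $R$-round algorithm with advantage at least $N^{-\kappa}$.

> **TreeTester.**
>
> *Preprocessing.*
> 1. Sample $(\sigma,G)$ and run the explorations. Output $0$ unless $\sigma$ is typical, explorations $0$ and $1$ are good, and at least $m-1$ others are good.
> 2. Let $\iota_1$ be the map of exploration $1$. Let $\iota_2,\dots,\iota_m$ be a uniformly random ordered selection of good maps from the last $2m$ explorations.
> 3. Delete all edges on the tree pairs of $\iota_1,\dots,\iota_m$. Draw independent $x_{a,t}\sim\mathcal P$ for $a\in[m]$ and $t\in I$.
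>
> *Online stage.*
>
> 4. For each $a\in[m]$, each $i\in[\ell]$ and each $t$ of depth $i-1$, join $\iota_a(t)$ to $\iota_{\pi_i(a)}(t')$ for the first $x_{a,t}$ children $t'$ of $t$.
> 5. Run $\mathcal A$ on the resulting graph $G'$, and output $S=\mathbf 1[\tau_{\rho_1}=\tau_{\rho_0}]$.

*Proof of Theorem 1.2.* Sampling the graph takes $O(1)$ rounds. So does each level of the explorations, and so does the test for goodness. Hence preprocessing takes $O(\ell)$ rounds. Step 4 is a table lookup, so the online stage takes $R+O(1)$ rounds.

By Lemma 4.1 and Markov's inequality, Step 1 outputs $0$ with probability $O(N^{-5\kappa})$. Otherwise, define a permutation $\varphi$ of $V$ by
$$\varphi\big(\iota_a(t)\big)=\iota_{\pi_\ell\circ\dots\circ\pi_{i+1}(a)}(t)\qquad\text{for $t$ of depth } i<\ell,$$
fixing all other vertices.

Every vertex moved by $\varphi$ is isolated after Step 3. Each edge added in Step 4 is mapped to a tree pair of a single selected exploration. Thus $\varphi(G')$ is the graph obtained from $G$ by redrawing the counts of the selected explorations independently from $\mathcal P$. By Lemma 4.2, replacing $G$ by $\varphi(G')$ preserves the joint law of the graph, the labels, the roots and the selection.

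The map $\varphi$ fixes $\rho_0$ and sends $\rho_1$ to the root of $\iota_{\pi(1)}$. By equivariance, $S$ is distributed as the indicator that $\mathcal A(G)$ gives the same label to $\rho_0$ and to the root of $\iota_{\pi(1)}$.

If $\pi(1)=1$, these two vertices are a random pair from one community. Hence
$$\mathbb ES=\Pr[\tau_u=\tau_v\mid\sigma_u=\sigma_v]\pm O(N^{-5\kappa}).$$

If $\pi(1)\ne1$, then $\iota_{\pi(1)}$ is a uniform good exploration among the last $2m$. It can be coupled to agree with a uniform exploration among those $2m$ whenever the latter is good. The root of the latter is uniform and independent of $(\sigma,G,\rho_0)$. Hence
$$\mathbb ES=\Pr[\tau_u=\tau_v]\pm O(N^{-5\kappa}).$$

The two main terms differ by $\Pr[\sigma_u\ne\sigma_v]\cdot\mathrm{adv}\ge N^{-\kappa}/2$. So TreeTester is an $(m,\ell)$-tester, and Lemma 3.2 gives $R=\Omega(\log\ell)-O(1)$. This is the stated bound. ∎

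## 5 The Lower Bound Based on Path Correlations

In this section we prove Theorem 1.3. Let $\mathcal A$ be an equivariant $R$-round algorithm with advantage at least $N^{-\eta/4}$. Set
$$\ell=\big\lfloor(\log N/\lambda)^{1/3}\big\rfloor,\qquad m=4\lfloor N^{\delta+\eta}/4\rfloor .$$
We may assume that $\ell$ exceeds a large constant. In particular $\lambda\le\log N$, and so $q/p\to1$.

We write $K$ for bounds of the form $\exp\big(O(\ell\sqrt{\lambda\log N})\big)$, where the implied constant may change between occurrences. Such a bound is $N^{O(1/\sqrt\ell)}$, so we may assume that each is at most $N^{\eta/20}$.

### 5.1 A Path Correlation Forced by Recovery

We first express the graph through Gaussians. Let $h=4p/3$. For each pair $e=uv$, take independent $H_e\sim\mathrm{Bernoulli}(h)$ and $A_e,B_e\sim\mathcal N(0,1)$. Declare $e$ an edge when
$$H_e=1\quad\text{and}\quad M_e+A_e+B_e>y_0,\qquad\text{where } M_e=\varepsilon\,\mathbf 1[\sigma_u=\sigma_v]. \tag{4}$$
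Choose $y_0$ and $\varepsilon$ so that the inequality has probability $3/4$ when the labels agree and $3q/(4p)$ otherwise. The graph is then exactly an SBM, and $\varepsilon=\Theta((p-q)/p)$. Consequently
$$\theta^2:=\varepsilon^2hN=\Theta(\lambda),\qquad \varepsilon\le N^{-\eta/2}.$$

Name the vertices $*,0,1,\dots,N-2$. Let $f$ be the probability, given the graph, that $\mathcal A$ outputs $\tau_0=\tau_*$. Put $\chi_v=\mathbf 1[\sigma_v=1]-\mathbf 1[\sigma_v=2]$.

Next we interpolate between labels $1$ and $2$. Let $t_v$ be independent and uniform on $[0,1]$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^k$. For a set $Q$ of vertices, define
$$x_v^Q=\begin{cases}t_v\mathbf e_1+(1-t_v)\mathbf e_2&v\in Q,\\ \mathbf e_{\sigma_v}&v\notin Q,\end{cases}\qquad M^Q_{uv}=\varepsilon\langle x^Q_u,x^Q_v\rangle,$$
$$\Lambda_Q=\prod_{e:\,H_e=1}\exp\Big((M^Q_e-M_e)A_e-\tfrac12(M^Q_e-M_e)^2\Big),\qquad D_v=\Lambda_{\{v\}}.$$
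The weight $\Lambda_Q$ is the likelihood ratio that changes the means in (4) from $M$ to $M^Q$. It does not involve $B$, which is why we split the noise in two.

Each pair meeting $Q$ contributes a factor at most $1+O(hr^2\varepsilon^2)$ to the $r$-th moment. So for nonempty $Q$ and $1\le r\le1/\varepsilon$,
$$\mathbb E\Lambda_Q^r\le e^{O(r^2|Q|\theta^2)},\qquad \mathbb E\prod_{v\in Q}D_v^r\le e^{O(r^2|Q|\theta^2)}. \tag{5}$$
These bounds also hold after conditioning on $H_e=1$ for up to $\ell$ specified pairs.

The next lemma controls all error terms.

**Lemma 5.1.** Let $j\le\ell$. Let $\alpha$ be a multi-index with $\alpha!\le2$, supported on pairs inside $\{*,0,\dots,j\}$, whose support contains the path $0,1,\dots,j$. For every function $\Psi$ of $(\sigma,t,H,A)$,
$$\big|\mathbb E[f\,\Psi\,\mathrm{He}_\alpha(B)]\big|\le KN^{-j/2}\|\Psi\|_{L^2}.$$

*Proof.* For each $j$-element subset of $V\setminus\{*,0\}$, choose a permutation that fixes $*$ and $0$ and maps $\{1,\dots,j\}$ onto that subset. Apply these permutations to $\Psi\,\mathrm{He}_\alpha(B)$.

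The $\binom{N-2}j$ resulting variables have distinct multi-indices, so they are orthogonal. By equivariance, they all have the same inner product with $f$. Since $|f|\le1$, Bessel's inequality bounds this inner product in absolute value by $\sqrt2\,\|\Psi\|_{L^2}\binom{N-2}j^{-1/2}$. ∎

**Lemma 5.2.** We have
$$\Big(\frac Nh\Big)^{\ell/2}\,\mathbb E\Big[f\,\chi_*\chi_\ell\prod_{i=0}^{\ell-1}D_i\,H_{i,i+1}B_{i,i+1}\Big]\ \ge\ \frac{\mathrm{adv}}K-K\varepsilon\ \ge\ N^{-\eta/3}.$$

*Proof.* Let $F(M')$ be the expectation of $f$ when (4) is used with an arbitrary vector of means $M'$. Write $Q_j=\{0,\dots,j-1\}$ and $\partial^{(j)}=\partial_{01}\partial_{12}\cdots\partial_{j-1,j}$. Define
$$\beta_j=\mathbb E\big[\chi_*\chi_j\,\partial^{(j)}F(M^{Q_j})\big].$$
By symmetry of the labels, $\beta_0=2\,\mathrm{adv}/k^2$.

Equation (2) and a change of measure in $A$ give
$$\partial^\alpha F(M^Q)=\mathbb E\Big[f\,\Lambda_Q\,\mathrm{He}_\alpha(B)\prod_{e\in\operatorname{supp}\alpha}H_e\ \Big|\ \sigma,t\Big]. \tag{6}$$
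The factors $H_e$ may be inserted because $f$ does not depend on $B_e$ when $H_e=0$.

Now average $\beta_j$ over $\sigma_j$, which is independent of the other labels. The result is $1/k$ times the difference between the values at $x_j=\mathbf e_1$ and at $x_j=\mathbf e_2$. Writing this difference as an integral over $t_j$ gives
$$\beta_j=\frac\varepsilon k\sum_{w\ne j}\mathbb E\Big[\chi_*\,\big\langle\mathbf e_1-\mathbf e_2,\,x_w^{Q_{j+1}}\big\rangle\,\partial_{jw}\partial^{(j)}F(M^{Q_{j+1}})\Big].$$
By equivariance, each of the $N-j-2$ terms with $w\notin\{*,0,\dots,j\}$ equals $\beta_{j+1}$.

Rewrite each of the other $j+1$ terms using (6). It has the form in Lemma 5.1, with $|\Psi|\le\Lambda_{Q_{j+1}}\prod_{i<j}H_{i,i+1}$. By (5), $\|\Psi\|_{L^2}\le Kh^{j/2}$. So each such term is at most $K(h/N)^{j/2}$ in absolute value.

With $b_j=(N/h)^{j/2}\beta_j$, we obtain
$$b_j=\frac\theta k\Big(1-\frac{j+2}N\Big)b_{j+1}\pm K\varepsilon .$$
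Any product of at most $\ell$ of these coefficients lies between $1/K$ and $K$. Therefore $b_\ell\ge\mathrm{adv}/K-K\varepsilon$.

By (6), $b_\ell$ is the expression in the lemma with $\Lambda_{Q_\ell}$ in place of $\prod_{i<\ell}D_i$. These two weights have the same factors except on the $O(\ell^2)$ pairs inside $Q_\ell$. Given $(\sigma,t,H)$, the product over those pairs is independent of the common factors, and for either weight it is within $O(\ell\varepsilon)$ of $1$ in $L^2$. The common factors obey the moment bound (5). Hence
$$\Big\|\Big(\Lambda_{Q_\ell}-\prod_{i<\ell}D_i\Big)\prod_{i<\ell}H_{i,i+1}\Big\|_{L^2}\le K\varepsilon h^{\ell/2}.$$
By Lemma 5.1, exchanging the weights changes the expression by at most $K\varepsilon$.

The last inequality of the lemma follows from $\mathrm{adv}\ge N^{-\eta/4}$, $K\le N^{\eta/20}$ and $\varepsilon\le N^{-\eta/2}$. ∎

### 5.2 The MPC Reduction

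Fix disjoint layers $L_0,\dots,L_\ell\subseteq V\setminus\{*\}$, each of size $n_0=\lfloor(N-1)/(\ell+1)\rfloor$. For a large constant $C_1$, let
$$\bar D=e^{C_1\sqrt{\lambda\log N}},\qquad \Gamma=16\bar D\sqrt{hN},\qquad J=\lceil\log N\rceil .$$

> **PathTester.**
>
> *Preprocessing.*
> 1. Sample $\sigma,t,H,A$ and compute the weights $D_v$. Draw independent $z_v\sim\mathcal N(0,I_m)$ for all vertices in the layers.
> 2. For $j\ge1$ and $w\in L_j$, let $U_w$ be the matrix with rows $H_{uw}D_uz_u^{\mathsf T}/\Gamma$, indexed by $u\in L_{j-1}$. If $\operatorname{tr}\big[(U_wU_w^{\mathsf T})^J\big]>4^{-J}$, *reset* $U_w$ to zero.
> 3. Independently draw $\xi_w\sim\mathcal N(0,I-U_wU_w^{\mathsf T})$. Draw independent standard Gaussians $B_e$ for all pairs that do not join consecutive layers.
>
> *Online stage.*
>
> 4. For $j\ge1$ and $w\in L_j$, set $(B_{uw})_{u\in L_{j-1}}=U_w(z_w\circ\pi_j)+\xi_w$.
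> 5. Build the graph by (4), run $\mathcal A$, and output
> $$S=\chi_*\Big(\sum_{v\in L_0}\mathbf 1[\tau_v=\tau_*]\,z_v(1)\Big)\Big(\sum_{w\in L_\ell}\chi_w\,z_w(1)\Big).$$

Step 2 ensures $\|U_w\|\le1/2$, so Step 3 is well defined.

**Lemma 5.3.** A reset occurs with probability at most $N^{-20}$.

*Proof.* Apply (5) with $r=\lceil\sqrt{\log N/\lambda}\rceil$ and Markov's inequality. For large $C_1$, all $D_v$ are at most $\bar D$, except with probability $N^{-21}$.

Except with probability $Ne^{-\Omega(hN)}$, each $w$ has at most $2hN$ neighbors in $H$, and the Gaussian matrix of their vectors $z_u$ has norm at most $4\sqrt{hN}$. Here we used $m\le d\le hN$. On these events $\|U_w\|\le1/4$, so the trace in Step 2 is at most $N16^{-J}\le4^{-J}$. ∎

**Lemma 5.4.** If $\pi(1)\ne1$, then $\mathbb ES=0$. If $\pi(1)=1$, then $\mathbb ES\ge1$.

*Proof.* For $w\in L_j$, rename coordinates by setting $z'_w=z_w\circ\pi_j\circ\dots\circ\pi_1$. The vectors $z'_w$ are still independent standard Gaussians. The matrices $U_wU_w^{\mathsf T}$ are unchanged, and $\langle z_u,z_w\circ\pi_j\rangle=\langle z'_u,z'_w\rangle$ for $u\in L_{j-1}$.

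We may therefore take all permutations to be the identity, provided the last factor of $S$ reads coordinate $a=\pi^{-1}(1)$. We do so and drop the primes.

Suppose $a\ne1$. Negating coordinate $1$ of every $z_v$ preserves the distribution and the graph, and negates $S$. So $\mathbb ES=0$.

Now suppose $a=1$. Write $\mathbf b_w=(B_{uw})_{u\in L_{j-1}}=U_wz_w+\xi_w$. Condition on $(\sigma,t,H,A)$ and on all variables of earlier layers. The pairs $(\mathbf b_w,z_w)$ for $w\in L_j$ are then independent and jointly Gaussian. Both members of a pair have identity covariance, and their cross-covariance is $U_w$.

The same joint law can thus be generated in the opposite order. First draw all $B_e$ as i.i.d. standard Gaussians, independent of $(\sigma,t,H,A)$, and draw $z_v$ for $v\in L_0$. Then set, layer by layer,
$$z_w=U_w^{\mathsf T}\mathbf b_w+(I-U_w^{\mathsf T}U_w)^{1/2}g_w, \tag{7}$$
with fresh standard Gaussians $g_w$. In particular, the graph is exactly an SBM. It is independent of the $g_w$ and of the vectors on $L_0$.

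Define $y_w=\chi_w$ on $L_\ell$, and recursively
$$y_u=\Gamma^{-1}\sum_{w\in L_j}D_uH_{uw}B_{uw}\,y_w\qquad(u\in L_{j-1}).$$
Distinct paths give orthogonal monomials in $B$, so (5) yields $\|y_u\|_{L^2}\le K$. Put
$$X=\chi_*\sum_{v\in L_0}\mathbf 1[\tau_v=\tau_*]z_v(1),\qquad E_j=\mathbb E\Big[X\sum_{w\in L_j}y_wz_w(1)\Big].$$
Then $\mathbb ES=E_\ell$.

Substitute (7) into $E_j$. The terms containing $g_w$ have mean zero. What remains is $E_{j-1}$, minus the terms lost to resets. There are at most $N^3$ such terms, indexed by $(v,u,w)$. By Hölder's inequality and Lemma 5.3, each has expected absolute value at most
$$\|y_w\|_{L^2}\,\|z_v(1)D_uB_{uw}z_u(1)\|_{L^4}\,\Pr[\text{reset}]^{1/4}\le KN^{-5}.$$
Hence $E_\ell=E_0+o(1)$.

Averaging over the vectors on $L_0$ gives
$$E_0=\sum_{v\in L_0}\mathbb E\big[\chi_*\mathbf 1[\tau_v=\tau_*]\,y_v\big].$$
Expanding $y_v$ produces $n_0^{\ell+1}$ paths. By equivariance, each contributes $\Gamma^{-\ell}$ times the expectation in Lemma 5.2. Therefore
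$$E_0\ \ge\ n_0\Big(\frac{n_0}{16\bar DN}\Big)^{\ell}N^{-\eta/3}\ \ge\ \frac{N^{1-\eta/3}}K,$$
which tends to infinity. ∎

*Proof of Theorem 1.3.* The traces in Step 2 take $O(\log\log N)$ rounds by repeated squaring. Since $\|U_w\|\le1/2$, the first $O(\log N)$ terms of the binomial series give the square roots needed in Step 3 to inverse polynomial accuracy. They also take $O(\log\log N)$ rounds.

Step 4 consists of table lookups and matrix–vector products, so the online stage takes $R+O(1)$ rounds. Clearly $\mathbb ES^2=O(N^4)$. By Lemma 5.4, PathTester is an $(m,\ell)$-tester. Lemma 3.2 gives $R=\Omega(\log\ell)-O(1)$, as claimed. ∎

## 6 The Algorithm Based on Repeated Squaring

We use the matrix of [LPZ23], McWeeny's iteration for spectral projectors [McW60], and the leave-one-out refinement of [GMZZ17]. Let $A_G$ be the adjacency matrix. We need the following form of [LR15, Theorem 5.2]: if $Np=\Omega(\log N)$, then for fixed labels, $\|A_G-\mathbb EA_G\|=O(\sqrt{Np})$ with probability at least $1-N^{-3}$.

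*Proof of Theorem 1.4.* **The projector.** Let $P$ be the orthogonal projector onto the span of the community indicators, and let
$$Y=\frac{A_G-q\mathbf 1\mathbf 1^{\mathsf T}}{n(p-q)}.$$
For typical labels, the cited bound gives $\|Y-P\|\le\omega$, where $\omega=O(\lambda^{-1/2}+n^{-1/3})$.

The polynomial $3x^2-2x^3$ maps a point within $\gamma\le1/2$ of $0$ or $1$ to within $4\gamma^2$ of the same value. Apply it to $Y$ repeatedly. After $O\big(\log(2+\log N/\log\lambda)\big)$ applications, each taking $O(1)$ rounds, we have a matrix $\hat P$ within $1/N$ of the projector onto the top $k$ eigenvectors of $Y$.

That projector differs from $P$ by a matrix of rank at most $2k$ and norm at most $2\omega$. Thus $\|\hat P-P\|_F=O(\omega)$.

**Rounding.** Measure distances between rows in units of $n^{-1/2}$. The $k$ distinct rows of $P$ are at mutual distance $\sqrt2+o(1)$. All but $O(\omega^2n)$ rows of $\hat P$ are *accurate*, meaning within $0.1$ of the corresponding row of $P$.

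Call a row *central* if at least $n/2$ rows lie within $0.2$ of it. Every accurate row is central, and every central row is within $0.3$ of a row of $P$.

Each vertex chooses the central row of smallest index within $0.5$ of its own, if there is one. Two accurate rows make the same choice exactly when they belong to the same community. Keep the $k$ most popular choices as classes, and assign the other vertices arbitrarily. This takes $O(1)$ rounds and misclassifies $O(\omega^2n)$ vertices.

**Exact recovery.** In parallel for all $v$, run the procedure on $G-v$. Match its classes to those found on $G$ by largest overlap. Put $v$ in the class $W$ that maximizes $\sum_{u\in W}((A_G)_{uv}-q)$. Given $\sigma$, the classes of $G-v$ are independent of the edges at $v$. All runs succeed together with probability $1-O(N^{-2})$.

Suppose $\lambda\ge C\log N$. The correct score has mean at least $0.9n(p-q)$, and every other score has mean at most $0.1n(p-q)$. The variances are $O(d)$. Bernstein's inequality bounds the error probability at $v$ by $e^{-\Omega(\lambda)}\le N^{-2}$.

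Now suppose $p=a\log n/n$ and $q=b\log n/n$. Only $O(n/\log n)$ vertices are misclassified, so $v$ has $O(1)$ neighbors among them in expectation. Fix $\gamma>0$. Except with probability $N^{-\omega(1)}$, every score is within $\gamma\log n$ of the number of neighbors of $v$ in the matching true community, minus $qn$.

The exponential Markov inequality with parameter $\frac12\log(a/b)$ shows that the own-community count exceeds a given other count by at most $2\gamma\log n$ with probability at most
$$n^{-(\sqrt a-\sqrt b)^2+O(\gamma)+o(1)}.$$
For small $\gamma$ this is $o(1/N)$. A union bound completes the proof. ∎
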